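# Dual Adaptation with the True Parameter in the Projection Boundary Layer: A Sharp Cubic Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lipschitz projection operator of adaptive control starts to act at an inner radius and confines the estimate within an outer radius. Standard proofs place the true parameter in the inner ball, but the dual adaptation controller of Goel and Basu Roy admits parameters in the layer between the two radii. This paper determines how far a global tracking guarantee extends into that layer, for plants with matched uncertainty, a constant input matrix and a bounded reference.

Suppose the parameter stays a fixed distance inside the outer ball, however fast it varies. Then the tracking error is globally uniformly ultimately bounded for quadratic regressors at every adaptation gain, and for cubic regressors at high gain. Cubic regressors never cause finite escape. Conversely, for every scalar gain there are three-input plants on which a cubic regressor causes divergence and a quartic regressor causes finite escape. Their parameter is constant and can be arbitrarily close to the inner ball. With an analytic regressor, one input and one parameter suffice for finite escape, even from an exact initial estimate.

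Finally, consider a large gain $\gamma$, leakage at most $1/\gamma$, regressors of degree at most three and reference states with $k$ bounded derivatives. The worst-case ultimate error in the layer then has exact order $\gamma^{-k/(2k+1)}$.

## I. Introduction

Parameter projection is a standard way to keep an adaptive controller well behaved when the plant varies with time. Its Lipschitz version [2], [3] leaves the update unchanged inside a ball of radius $\alpha$. It attenuates outward motion in a boundary layer and stops it at radius $R=\alpha+\epsilon$. The usual Lyapunov argument discards the projection term, which is legitimate when the true parameter lies in the inner ball. Under that hypothesis and a bound on the parameter rate, one obtains global boundedness and error bounds of order $\gamma^{-1/2}$ in the adaptation gain; see, e.g., [4], [5].

Goel and Basu Roy [1] combine projection with a leakage term directed at a second estimate. They write the parameter as $W^*+\delta_W(t)$, with $\|W^*\|\le\overline W$ and $\|\delta_W\|\le\bar\delta_W$. They state that the closed loop is uniformly ultimately bounded (UUB), globally in the tracking error and with no growth restriction on the regressor.

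Their inner radius is $(\overline W^2+\bar\delta_W^2)^{1/2}$, whereas the parameter norm can reach $\overline W+\bar\delta_W$. Enlarging the radius to this sum restores the usual argument. The design as stated, however, raises a question about the operator itself: does the guarantee survive when the parameter lies in the layer? The estimate can move in every direction there, so one might expect nothing worse than slower adaptation.

Several designs obtain robustness from additional feedback, such as nonlinear damping [6], a sign-based update [7] or a dynamic gain [8]. The work closest to the present question concerns projection alone. Binary model reference adaptive control regards a projected high-gain law as an approximation of unit-vector control [9], and its disturbance attenuation for linear plants is studied in [10]. Hussain et al. [11], [12] follow the estimate through the boundary layer to prove boundedness for linear plants with unmodeled dynamics or delay. On the negative side, Tsakalis [13] derives performance limits from perturbations combined with poor excitation. To our knowledge, neither a threshold on the regressor nor an instability caused by the layer itself has been established.

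The mechanism studied here is rectification. The layer attenuates outward updates but not inward ones, so a rapidly oscillating regressor drags the estimate inward, away from the true parameter. The contributions are as follows.

- For parameters a fixed distance inside the outer ball, global UUB holds at every gain if $\|D\phi(x)\|=o(\|x\|^2)$. If $\|D\phi(x)\|=O(\|x\|^2)$, it holds at high gain, and no gain produces finite escape. No excitation or parameter-rate bound is needed (Theorem 1).
- Constant parameters at any depth in the layer can produce finite escape. Three-input polynomial examples show that the growth threshold is sharp. In particular, Theorem 1 of [1] fails with its stated radius, for every layer width (Theorems 2 and 3).
- For $C^k$ regressors of the admitted growth and leakage at most $1/\gamma$, the high-gain error is $O(\gamma^{-k/(2k+1)})$ when the reference state has $k$ bounded derivatives. A scalar linear plant with a constant parameter attains this order (Theorem 4).

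## II. Preliminaries

The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the Euclidean or Frobenius norm and inner product, and $y_+=\max\{y,0\}$. Solutions are absolutely continuous, and differential inequalities hold almost everywhere. A prime denotes differentiation with respect to a phase $\theta$. The mean of a $2\pi$-periodic function of $\theta$, with its other arguments frozen, is written $\operatorname{av}[\cdot]$. For $a\ge0$,

$$
M(a):=\operatorname{av}[(1+a\cos\theta)_+]\quad\text{satisfies}\quad a/\pi\le M(a)\le 1+a. \tag{1}
$$

## III. System Description

The plant and reference model are those of [1]:

$$
\dot x=Ax+B\big(u+W^T(t)\phi(x)\big),\qquad \dot x_m=A_mx_m+B_mr. \tag{2}
$$

Here $x\in\mathbb R^n$, $u\in\mathbb R^{n_u}$, and $W(t)\in\mathbb R^{n_w\times n_u}$ is unknown. The regressor $\phi$ is known and continuously differentiable, and $A_m$ is Hurwitz. Fix $Q_m>0$, let $P$ solve $A_m^TP+PA_m=-Q_m$, and choose $\lambda>0$ with $Q_m\ge2\lambda P$.

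The reference has *order $k$ and size $v$* if $x_m^{(k-1)}$ is Lipschitz and $\|x_m^{(j)}\|\le v$ almost everywhere for $0\le j\le k$. Every bounded $r$ gives a reference of order one.

## IV. Control Objective and Assumptions

Let $e=x-x_m$, and let $0<\alpha<R$ be the projection radii. The objective is to decide when $e$ is globally UUB, and how small its ultimate bound is, without assuming $\|W\|\le\alpha$.

**Assumption 1.** Known matrices $K_x,K_r$ satisfy $A+BK_x^T=A_m$ and $BK_r^T=B_m$. The reference has order one and size $v$.

**Assumption 2.** The parameter is measurable and $\|W(t)\|\le\rho<R$.

The next assumption is used only for the upper bounds.

**Assumption 3.** There are $L_0,L_2\ge0$ such that $\|D\phi(x)\|\le L_0+L_2\|x\|^2$ for all $x$.

Every cubic polynomial satisfies Assumption 3. If $\|D\phi(x)\|=o(\|x\|^2)$, as for polynomials of degree at most two, then $L_2$ can be taken arbitrarily small.

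## V. Adaptive Controller

### A. Control Input

The input $u=K_x^Tx+K_r^Tr-\hat W^T\phi(x)$ gives

$$
\dot e=A_me+B(W-\hat W)^T\phi(x). \tag{3}
$$

With $V=e^TPe$, $s=B^TPe$ and $Y=\phi(x)s^T$, it follows that

$$
\dot V\le-2\lambda V+2\langle W-\hat W,Y\rangle. \tag{4}
$$

### B. Primary Parameter Estimator

Write the adaptation gain as $\gamma G$, with $\gamma>0$ and a fixed matrix $G=G^T>0$. For $\sigma\ge0$ and $\|\hat W(0)\|\le R$, the update is

$$
\dot{\hat W}=\gamma\,\Pi\big(\hat W,\;Y-\sigma(\hat W-\hat W^*)\big), \tag{5}
$$

where

$$
\Pi(\hat W,y)=G\big(y-\mu(\hat W,y)\hat W\big),\qquad
\mu(\hat W,y)=f(\|\hat W\|)\frac{\langle\hat W,Gy\rangle_+}{\langle\hat W,G\hat W\rangle},\qquad
f(b)=\frac{(b^2-\alpha^2)_+}{R^2-\alpha^2}, \tag{6}
$$

and $\mu(0,y)=0$. The ball $\|\hat W\|\le R$ is invariant. The maps $\mu$ and $\Pi$ are locally Lipschitz and positively homogeneous in $y$. On the ball they are uniformly Lipschitz in $y$.

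**Remark 1.** This is the update of [1]. For $n_u>1$, its rank-one correction is read as acting on the stacked columns of the matrix, which is what makes the Frobenius ball invariant. For $n_u=1$, as in Theorem 2, no interpretation is needed.

### C. Secondary Parameter Estimator

We assume only that $\hat W^*$ is measurable and $\|\hat W^*(t)\|\le R^*$. All estimates below hold along each trajectory and depend on this signal only through $R^*$. They therefore cover the projected, filter-based estimator of [1], whose states cannot escape while $x$ is bounded. They also cover ordinary $\sigma$-modification and an oracle that supplies the true parameter.

**Remark 2.** Put $\tilde W=\hat W-W$. The projection contributes $-2\mu\langle\tilde W,\hat W\rangle$ to the derivative of $V+\gamma^{-1}\langle\tilde W,G^{-1}\tilde W\rangle$. If $W$ is constant and $\|W\|\le\alpha$, this term is nonpositive, and the ultimate error is $O(\sqrt{\sigma+1/\gamma})$ for every regressor. If $\|W\|>\alpha$, the term can be positive and grow with $\|Y\|$.

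## VI. Stability Analysis

### A. Ultimate Boundedness up to Cubic Growth

In this subsection, positive constants $c,C,C_0,C_1$ depend only on $A_m,B,Q_m,G,\alpha,R,R^*$ and $\rho$.

**Theorem 1.** *Let Assumptions 1–3 hold, and put $\ell=1+L_0+L_2v^2$.*

*(a) For all $\gamma>0$ and $\sigma\ge0$, every solution exists for all $t\ge0$ and grows at most exponentially.*

*(b) If $\gamma\ge C_1L_2$, every solution satisfies*

$$
\|e(t)\|\le C\Big(\|e(0)\|\exp(-\lambda t/16)+\sqrt\sigma+(\ell/\gamma)^{1/2}+(\ell v/\gamma)^{1/3}\Big). \tag{7}
$$

*In particular, the closed loop is globally UUB at every gain for polynomial regressors of degree at most two, and at every sufficiently large gain for each cubic regressor.*

The proof uses a Lyapunov function that does not contain $W$. It rewards alignment of the estimate with $Y$, and its growth is controlled by the rate at which the regressor turns. Splitting the error into the part seen by the update law and a stable remainder is familiar, e.g., from [12]. Taking the maximum of two functions is the small-gain device of [14].

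**Lemma 1.** *Under Assumptions 1 and 2 there are constants $\eta,C_0,C>0$ with the following property. Put*

$$
U_0=C_0(\sigma+1/\gamma),\qquad \zeta=\big(\phi(x),\,\eta\sqrt V\big),\qquad \varpi=\Big\|\frac{d}{dt}\frac{\zeta}{\|\zeta\|}\Big\|.
$$

*Along every solution there is a locally absolutely continuous function $U\ge U_0$ such that $V/2\le U\le\max\{2V,U_0\}$ and*

$$
\dot U\le-\frac\lambda4U+\frac C\gamma\varpi\qquad\text{whenever }U>U_0. \tag{8}
$$

*Proof.* **Step 1: alignment.** Let $\|\Theta\|=1$ and $\|\hat W\|\le R$. By the Cauchy–Schwarz inequality,

$$
\langle\Theta,\Pi(\hat W,\Theta)\rangle=\langle\Theta,G\Theta\rangle-f(\|\hat W\|)\frac{\langle\hat W,G\Theta\rangle_+^2}{\langle\hat W,G\hat W\rangle}\ge0,
$$

with equality only if $\hat W=R\Theta$. Put $c_0=(R-\rho)/2$. On the compact set where $\langle\hat W,\Theta\rangle\le\rho+c_0$, this expression has a positive minimum. Hence there is $\beta>0$ such that, for all $\|\Theta\|=1$ and $\|\hat W\|\le R$,

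$$
\langle\hat W,\Theta\rangle+\beta\langle\Theta,\Pi(\hat W,\Theta)\rangle\ge\rho+c_0. \tag{9}
$$

**Step 2: definition of $U$.** Decompose $e=e_B+z$, where $e_B\in\operatorname{range}B$ and $B^TPz=0$. Put $V_B=e_B^TPe_B$ and $V_z=z^TPz$. Then $V=V_B+V_z$ and $\|s\|\ge c\sqrt{V_B}$. Since $z^TPB=0$,

$$
\dot V_z=2z^TPA_me\le-2\lambda V_z+C\sqrt{V_BV_z}.
$$

Fix $\nu\in(0,1/4]$ so small that $V_B\le2\nu V$ implies $\dot V_z\le-\lambda V_z$. Define

$$
N=\frac{\phi}{\|\zeta\|}\frac{s^T}{\|s\|},\qquad U_1=V-\frac{2\beta}\gamma\langle\hat W,N\rangle,\qquad U_2=(1+\nu)V_z,\qquad U=\max\{U_0,U_1,U_2\},
$$

with $N=0$ when $s=0$. Since $\|N\|\le1$, a large $C_0$ ensures $|U_1-V|\le\nu U_0/8$. This gives $V/2\le U\le\max\{2V,U_0\}$.

If $U>U_0$, then $V\ge U_0/2$ and $|U_1-V|\le\nu V/4$. There are two cases.

- If $U=U_2$, then $U_2\ge U_1$ gives $V_B\le2\nu V$. Thus $\dot U_2\le-\lambda U_2$.
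- If $U=U_1$, then $U_1\ge U_2$ gives $V_B\ge\nu V/2$. Thus $\|s\|\ge c\sqrt V$.

In particular, $U=\max\{U_0,U_2\}$ near any time at which $s=0$. So $U$ is locally absolutely continuous, and almost everywhere its derivative equals that of any active branch. It remains to treat the second case.

**Step 3: the branch $U_1$.** Write $Y=\|Y\|\Theta$ with $\|\Theta\|=1$. Then $N=\chi\Theta$, where $\chi=\|\phi\|/\|\zeta\|$. The leakage changes $\Pi$ by at most $C\sigma$, so (4) and (5) give

$$
\dot U_1\le-2\lambda V+2\|Y\|\Big[\rho-\langle\hat W,\Theta\rangle-\chi\beta\langle\Theta,\Pi(\hat W,\Theta)\rangle\Big]+C\sigma+\frac C\gamma\|\dot N\|.
$$

By (9), the bracket is at most $-c_0+2R(1-\chi)$. Moreover, $(1-\chi)\|\phi\|\le\eta\sqrt V$, so $(1-\chi)\|Y\|\le C\eta V$. Fix $\eta$ so small that $4R(1-\chi)\|Y\|\le\lambda V$.

From (3) and $\|s\|\ge c\sqrt V$,

$$
\|\dot N\|\le\varpi+\frac{\|\dot s\|}{\|s\|}\le\varpi+C+\frac{C\|Y\|}{V}.
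$$

Consequently,

$$
\dot U_1\le-\lambda V-\Big(2c_0-\frac{C}{\gamma V}\Big)\|Y\|+C\Big(\sigma+\frac1\gamma\Big)+\frac C\gamma\varpi .
$$

The constants here do not depend on $C_0$. Since $V\ge U_0/2$, enlarging $C_0$ makes the second term nonpositive and the third at most $\lambda V/2$. Now $U\le2V$ gives (8). ∎

*Proof of Theorem 1.* Equation (3) gives $\|\dot e\|\le C\|\zeta\|$. Hence

$$
\|\dot\zeta\|\le\|D\phi(x)\|\,(C\|\zeta\|+v)+C\|\zeta\|.
$$

When $U>U_0$, we have $\|\zeta\|\ge c\sqrt U$ and $\|x\|^2\le CU+2v^2$. Since $\varpi\le\|\dot\zeta\|/\|\zeta\|$, Lemma 1 yields

$$
\dot U\le-\frac\lambda4U+\frac C\gamma\Big(L_2U+L_2v\sqrt U+\ell+\frac{\ell v}{\sqrt U}\Big). \tag{10}
$$

For fixed gains, the right side is at most a constant times $U$ on $U>U_0$. This proves (a).

For (b), choose $C_1$ so that the term containing $L_2U$ is at most $\lambda U/32$. Note that $(L_2v/\gamma)^2\le\ell/(C_1\gamma)$. Each of the other three positive terms is therefore at most $\lambda U/32$ once

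$$
U>U_*:=C\big(\sigma+\ell/\gamma+(\ell v/\gamma)^{2/3}\big),
$$

where $C$ is also large enough that $U_*\ge U_0$. Thus $U(t)\le\max\{U(0)\exp(-\lambda t/8),U_*\}$, which implies (7). ∎

**Remark 3.** The bound $R$ in Assumption 2 cannot be increased. For a scalar parameter $W>R$ and $\phi(x)=Hx$ with $H(W-R)>1$, every nonzero solution of $\dot x=-x+H(W-\hat W)x$ diverges.

### B. Finite Escape with One Constant Parameter

All examples use $G=I$. For a scalar estimate $\hat W\ge0$, (6) reduces to

$$
\Pi(\hat W,y)=y-f(\hat W)\,y_+ . \tag{11}
$$

An oscillating $y$ with positive mean can therefore produce an update with negative mean.

**Theorem 2.** *Let $W\in(\alpha,R)$ be constant, let $x_m=r=0$, and take*

$$
A=A_m=\begin{bmatrix}-1&1\\0&-1\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad \phi(x)=x_1^3\big(1+a\cos (x_1^5)\big).
$$

*There is $a>0$, depending only on $\alpha,R,W$, with the following property. For all $\gamma>0$, $\sigma\ge0$, $Q_m>0$ and $R^*$, there is a nonempty open set of initial states from which $x$ escapes to infinity in finite time. This holds for every $\hat W(0)\in[-R,R]$ and every secondary estimate bounded by $R^*$.*

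We use an elementary form of averaging (cf. [15, Ch. 10]) that allows different components to move at unrelated speeds.

**Lemma 2.** *Let $\mathcal K=\prod_i\mathcal K_i$ be a finite product of closed Euclidean balls, and let $\mathcal K'$ be a compact subset of its interior. Let $F_i(y,\theta)$ be continuous and $2\pi$-periodic in $\theta$. Suppose that $\operatorname{av}[F_i](y)$ points strictly into $\mathcal K_i$ whenever $y\in\mathcal K$ and $y_i\in\partial\mathcal K_i$.*

*Then there is $\varepsilon_0>0$ with the following property. If $y:[\theta_0,\theta_1]\to\mathcal K$ starts in $\mathcal K'$ and satisfies*

$$
y_i'=\kappa_i(\theta)\big(F_i(y,\theta)+d_i(\theta)\big),\qquad 0<\kappa_i\le\varepsilon_0,\quad|\kappa_i'|\le\varepsilon_0\kappa_i,\quad\|d_i\|\le\varepsilon_0,
$$

*then $y(\theta_1)$ lies in the interior of $\mathcal K$.*

*Proof.* We have $\|y'\|=O(\varepsilon_0)$, which settles the case $\theta_1-\theta_0\le2\pi$. Otherwise, uniform continuity of $F_i$ gives

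$$
y_i(\theta_1)-y_i(\theta_1-2\pi)=2\pi\kappa_i(\theta_1)\big(\operatorname{av}[F_i](y(\theta_1))+o(1)\big), \tag{12}
$$

uniformly as $\varepsilon_0\to0$. Suppose $y_i(\theta_1)\in\partial\mathcal K_i$, and take the inner product with the outward normal there. The left side is nonnegative by convexity. By compactness, the right side is negative for small $\varepsilon_0$. This is a contradiction. ∎

*Proof of Theorem 2.* Choose $\alpha<b_1<b_+<W$ and $a>\pi/f(b_1)$. Choose $0<q_-<q_+$ with $2q_-^2<W-b_+$ and $2q_+^2>W$. Put

$$
q=x_2/x_1^2,\qquad\theta=x_1^5,\qquad\psi=1+a\cos\theta .
$$

While $q\in[q_-,q_+]$ and $x_1\ge2/q_-$,

$$
\dot x_1=x_1^2(q-1/x_1)\ge q_-x_1^2/2. \tag{13}
$$

Also $\dot q=x_1\{(W-\hat W)\psi-2q^2+q/x_1\}$ and $Y=x_1^5\psi\,(P_{22}q+P_{12}/x_1)$. Dividing by $\dot\theta=5x_1^6(q-1/x_1)$ gives

$$
q'=\frac1{5\theta}\Big\{\frac{(W-\hat W)\psi-2q^2}{q}+O(1/x_1)\Big\},\qquad
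\hat W'=\frac{\gamma P_{22}}{5x_1}\Big\{\Pi(\hat W,\psi)+O(1/x_1)\Big\}. \tag{14}
$$

The implied constants may depend on the gains and on $R^*$. Both prefactors tend to zero as $x_1\to\infty$, and their logarithmic derivatives are $O(1/\theta)$.

By (1), (6) and (11), $\operatorname{av}[\Pi(\hat W,\psi)]$ is at least $1$ on $[-R,\alpha]$ and at most $1-f(b_1)a/\pi<0$ on $[b_1,R]$. For $\hat W\in[0,b_+]$, the mean field of $q$ is positive at $q_-$ and negative at $q_+$. Thus $\mathcal K=[q_-,q_+]\times[0,b_+]$ satisfies the hypothesis of Lemma 2.

Start with $x_1(0)=X_0$ large and $q(0)$ in the open middle third of $[q_-,q_+]$. During the first $\lfloor X_0^2\rfloor$ periods of $\theta$, we have $X_0\le x_1\le2X_0$, and $q$ changes by $O(X_0^{-3})$. The one-period estimate (12) also holds on $[q_-,q_+]\times[-R,R]$. It shows that each period spent outside $[\alpha,b_1]$ moves $\hat W$ toward that interval by at least $c/X_0$, with $c>0$ independent of $X_0$. Hence $\hat W$ meets $[\alpha,b_1]$ during these periods, whatever its initial value.

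At that moment $(q,\hat W)$ lies in a fixed compact subset of the interior of $\mathcal K$. By Lemma 2 it never reaches $\partial\mathcal K$ afterwards. Thus (13) holds throughout the life of the solution, which escapes by time $2/(q_-X_0)$. ∎

**Remark 4.** Let $\overline W,\bar\delta_W,\epsilon>0$ be arbitrary, and take the radius $\alpha=(\overline W^2+\bar\delta_W^2)^{1/2}$ of [1]. Choose a constant $W$ with

$$
\alpha<W<\min\{\alpha+\epsilon,\ \overline W+\bar\delta_W\}.
$$

With $W^*=\overline W$ and $\delta_W=W-\overline W$, the example satisfies every hypothesis of [1, Thm. 1] and contradicts its conclusion. The projection is the cause, because with $\mu\equiv0$ the function in Remark 2 proves boundedness of the same loop. The recovery result [1, Thm. 3] assumes $\delta_W=0$ and is not contradicted.

### C. Sharpness of the Cubic Threshold

In Theorem 2 the oscillation is built into the regressor. A polynomial regressor has to generate the oscillation through the plant and keep its amplitude in a suitable range. In the next construction, the adaptive law itself regulates that amplitude.

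**Theorem 3.** *Let $\alpha<\rho<R$, $A=A_m=-I_3$, $B=P=G=I_3$ and $x_m=r=0$, and fix $R^*$. There is a constant $W\in\mathbb R^{3\times3}$ with $\|W\|=\rho$ such that:*

*(a) for each $\gamma>0$ and $\sigma\ge0$, some cubic regressor causes exponential divergence;*

*(b) for each $\gamma>0$, some quartic regressor causes finite escape for every $\sigma\ge0$;*

*(c) when $\sigma=0$, a single quartic regressor causes exponential divergence for every $\gamma>0$;*

*(d) a single regressor of degree six causes finite escape for all $\gamma>0$ and $\sigma\ge0$.*

*Each conclusion holds for every secondary estimate bounded by $R^*$, on a nonempty open set of initial conditions $(x(0),\hat W(0))$ that may depend on the gains.*

*Proof.* **Step 1: regressor and coordinates.** Choose $w_1\in(\alpha,\rho)$ and $w_2>0$ with $w_1^2+2w_2^2=\rho^2$, and put $W=\operatorname{diag}(w_1,w_2,w_2)$. Write $x=(X,\xi)\in\mathbb R\times\mathbb R^2$, and let $J$ be the rotation by $\pi/2$. For $i\in\{0,1\}$ and $j\in\{0,1,2\}$, define

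$$
\phi(x)=H\begin{bmatrix}X+KX^2\xi_1\\ w_2^{-1}\big(KX^2J\xi+g\xi\big)\end{bmatrix},\qquad K=K_0X^i,\quad H=H_0X^j. \tag{15}
$$

The positive constants $g,K_0,H_0$ are chosen below. The degree of $\phi$ is $3+i+j$.

For $X>0$ and $\xi\ne0$, introduce

$$
\kappa=\frac1{KX^2},\qquad p=KX\xi=a\begin{bmatrix}\cos\theta\\ \sin\theta\end{bmatrix},\qquad \hat W=[\,\hat w\ \ \ \kappa Z\,],
$$

where $a>0$, $\hat w=(b,\hat w_\perp)\in\mathbb R\times\mathbb R^2$ and $Z\in\mathbb R^{3\times2}$. Let $\iota=(1,0,0)^T$, and define the constant matrix $S\in\mathbb R^{3\times2}$ by $2Sp=(p_1,\,w_2^{-1}Jp)$. Put

$$
\psi=\iota+2Sp,\qquad \Xi=(\hat w_\perp,\ Z-a^2bS),\qquad \Delta=(w_1\iota-\hat w)^T\psi .
$$

The variables $(X,\theta,a,b,\Xi)$ are local coordinates for $(x,\hat W)$, and

$$
\operatorname{av}[\psi]=\iota,\qquad\operatorname{av}[\psi p^T]=a^2S,\qquad\operatorname{av}[\Delta]=w_1-b. \tag{16}
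$$

**Step 2: equations in the phase.** Consider a time interval on which

$$
(a,b,\Xi)\in\mathcal K=[a_-,a_+]\times[b_-,b_+]\times\{\|\Xi\|\le\delta\},\qquad a_->0,
$$

and on which, for a small $\varepsilon>0$,

$$
\max\Big\{\frac1H,\ \frac\gamma K,\ \frac{\sigma K}H,\ \frac1{\gamma X^2}\Big\}\le\varepsilon. \tag{17}
$$

Then $\kappa\le\varepsilon\gamma/K\le\varepsilon^2$. The constants implied by $O(\cdot)$ below depend only on $\mathcal K,g,W,\alpha,R,R^*$.

We have $x=X(1,\kappa p)$ and $\phi=HX(\psi+O(\kappa))$. The last two rows of (3) read

$$
\dot\xi=-\xi+H(J\xi/\kappa+g\xi)-\kappa Z^T\phi.
$$

Together with the first row, this gives

$$
\dot X=HX\big(\Delta+O(\varepsilon)\big),\qquad
\dot p=H\Big\{\frac{Jp}\kappa+\big(g+(1+i)\Delta\big)p-Z^T\psi+O(\varepsilon)\Big\}.
$$

Hence $\dot\theta=(H/\kappa)(1+O(\kappa))>0$, and

$$
a'=\kappa\Big\{\big(g+(1+i)\Delta\big)a-\frac{\langle Z,\psi p^T\rangle}a+O(\varepsilon)\Big\},\qquad
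(1/\kappa)'=(2+i)\Delta+O(\varepsilon). \tag{18}
$$

In particular, $a'$, $\kappa'/\kappa$ and $K'/K$ are $O(\kappa)$, and therefore $(\gamma/K)\,O(\varepsilon)$.

Since $\sigma/(HX^2)\le\varepsilon\kappa$, the second argument of $\Pi$ in (5) equals

$$
HX^2\big[\ \psi+O(\varepsilon)\quad\ \kappa\big(\psi p^T+O(\varepsilon)\big)\ \big].
$$

The multiplier in (6) is therefore $HX^2(\mu_0+O(\varepsilon))$, where $\mu_0=f(\|\hat w\|)(\hat w^T\psi)_+/\|\hat w\|^2$. It follows that

$$
\hat w'=\frac\gamma K\big\{\psi-\mu_0\hat w+O(\varepsilon)\big\},\qquad
Z'=\frac\gamma K\big\{\psi p^T-\mu_0Z+O(\varepsilon)\big\}. \tag{19}
$$

The term $Z\kappa'/\kappa$ has been absorbed in the remainder. The contribution of $a'$ to $\Xi'$ is absorbed in the same way.

Thus $(a,b,\Xi)$ obeys equations of the form in Lemma 2, with speeds $\kappa,\gamma/K,\gamma/K$ and remainders $O(\varepsilon)$. Writing $\bar\mu=\operatorname{av}[\mu_0]$ and using (16), we obtain the mean fields

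$$
\begin{aligned}
\operatorname{av}[F_a]&=a\big\{g+(1+i)(w_1-b)-\langle Z,S\rangle\big\},\\
\operatorname{av}[F_b]&=1-\bar\mu b,\\
\operatorname{av}[F_\Xi]&=-\bar\mu\,\Xi .
\end{aligned} \tag{20}
$$

**Step 3: the trapping region.** At $\Xi=0$ we have $\bar\mu b=f(b)M(a)$ and $\langle Z,S\rangle=a^2b\|S\|^2$. Make the following choices in order:

1. $b_+\in(\alpha,w_1)$, and $a_->\pi/f(b_+)$;
2. $g=a_-^2b_+\|S\|^2$;
3. $a_+>a_-$ with $a_+^2\alpha\|S\|^2>g+2w_1$;
4. $b_-\in(\alpha,b_+)$ with $f(b_-)(1+a_+)<1$.

On the slice $\Xi=0$, the mean field of $a$ is then positive at $a_-$ and negative at $a_+$. By (1), the mean field of $b$ is positive at $b_-$ and negative at $b_+$, and $\bar\mu>0$ throughout the slice. These strict inequalities persist for $\|\Xi\|\le\delta$ when $\delta>0$ is small. We also require $b_++\delta<R$. The last line of (20) points strictly inward on $\|\Xi\|=\delta$.

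Hence Lemma 2 applies for small $\varepsilon$, with $\mathcal K'$ a compact neighborhood of the center of $\mathcal K$. For small $\varepsilon$, all these states also satisfy $\|\hat W\|<R$. None of the choices involves $\gamma,\sigma,K_0$ or $H_0$.

**Step 4: growth.** Suppose that (17) holds for all $X\ge X(0)/2$. Start with $(a,b,\Xi)$ in the interior of $\mathcal K'$, at any phase $\theta_0$. Over one period, $(a,\hat w)$ changes by $O(\varepsilon)$, while $\operatorname{av}[\Delta]\ge w_1-b_+>0$. For small $\varepsilon$, (18) gives

$$
c(\theta-\theta_0)-C\le\frac1{\kappa(\theta)}-\frac1{\kappa(\theta_0)}\le C(\theta-\theta_0), \tag{21}
$$

with $c,C>0$ independent of $\varepsilon,\gamma,\sigma,K_0,H_0$.

Since $1/\kappa=K_0X^{2+i}$ starts at or above $\varepsilon^{-2}$, it cannot lose half its value when $\varepsilon$ is small. So $X$ cannot reach $X(0)/2$, and by Lemma 2, $(a,b,\Xi)$ cannot reach $\partial\mathcal K$. The state is bounded on bounded phase intervals, so the solution continues for all $\theta\ge\theta_0$.

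By (21), as $\theta\to\infty$, $X$ has exact order $\theta^{1/(2+i)}$ and $dt/d\theta$ has exact order $\theta^{-1-j/(2+i)}$. If $j=0$, then $t$ has order $\log\theta$, and $X$ diverges exponentially in $t$. If $j>0$, the total time is finite.

**Step 5: the four cases.** With $\varepsilon$ now fixed, each row below makes (17) hold for all sufficiently large $X$, for the gains allowed in that case.

| Case | $(i,j)$ | $K_0$ | $H_0$ | Degree |
|---|---|---|---|---|
| (a) | $(0,0)$ | $\gamma/\varepsilon$ | $(1+\sigma K_0)/\varepsilon$ | 3 |
| (b) | $(0,1)$ | $\gamma/\varepsilon$ | $1$ | 4 |
| (c) | $(1,0)$ | $1$ | $1/\varepsilon$ | 4 |
| (d) | $(1,2)$ | $1$ | $1$ | 6 |

Taking $X(0)$ large completes the proof. ∎

**Remark 5.** Over the class (2)–(6), none of the three degree limits in Theorem 1 can be raised. Case (a) rules out boundedness at every gain for cubic regressors. Case (b) rules out global existence for quartic regressors. Case (c) rules out boundedness at high gain for quartic regressors, already without leakage.

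### D. Performance under High Adaptation Gain

Even when the loop is bounded, the layer degrades accuracy. We take $\sigma\le1/\gamma$, so that the leakage rate $\gamma\sigma$ stays bounded. By Remark 2, a constant parameter in the inner ball then gives an ultimate error of $O(\gamma^{-1/2})$.

**Theorem 4.** *Fix an integer $k\ge1$, and let $0\le\sigma\le1/\gamma$.*

*(a) Let Assumptions 1–3 hold, let $\phi\in C^k$, and let the reference have order $k$ and size $v$. For all sufficiently large $\gamma$, every solution satisfies*

$$
\limsup_{t\to\infty}\|e(t)\|\le C\gamma^{-k/(2k+1)}.
$$

*The constant and the gain threshold depend only on $\phi,k,v$ and the data listed in Section VI-A.*

*(b) Take the scalar plant with $A=A_m=-1$, $B=B_m=P=G=1$, $\phi(x)=x/(2R)$ and any constant $W\in(\alpha,R)$. There is $c>0$ such that, for every sufficiently large $\gamma$, some periodic reference of order $k$ and size $1$ gives*

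$$
e(t)\ge c\,\gamma^{-k/(2k+1)}\qquad\text{for all }t\ge0.
$$

*This holds on a nonempty open set of initial conditions $(x(0),\hat W(0))$, for every secondary estimate bounded by $R^*$.*

*Proof.* (a) Define $E>0$ by $3E^2=\limsup_{t\to\infty} U$. By Theorem 1, $E\le1$ for large $\gamma$. Suppose that $E\ge\Lambda\gamma^{-k/(2k+1)}$, where $\Lambda\ge1$ is a large constant. With $h=E^{1/k}\le1$,

$$
\gamma E^2\ge\gamma hE^2\ge\Lambda^2. \tag{22}
$$

In particular $E^2>U_0$. Let $I$ be a time interval on which $E^2\le U\le4E^2$. On $I$, $V$ is comparable to $E^2$ and $x$ lies in a fixed compact set. We claim that $\int\varpi\,dt\le C$ over every subinterval of $I$ of length at most $h$.

Let $T(t)$ be the Taylor polynomial of degree $k-1$ of $\phi(x_m(t))$ at the left endpoint of the subinterval. Put $\zeta_0=(T,E)$ and $d=\zeta-\zeta_0$. The Taylor remainder is $O(E)$ and its derivative is $O(E/h)$. Also,

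$$
\frac d{dt}\big(\phi(x)-\phi(x_m)\big)=D\phi(x)\dot e+\big(D\phi(x)-D\phi(x_m)\big)\dot x_m .
$$

The last term is $O(E)$ if $k\ge2$, and $O(1)=O(E/h)$ if $k=1$. Hence

$$
\|d\|\le CE,\qquad\|\dot d\|\le C(E/h+\|\zeta\|).
$$

Both $\|\zeta\|$ and $\|\zeta_0\|$ are at least $cE$, so they are comparable.

Write $\zeta_0=\|\zeta_0\|m$. Then $\dot\zeta_0=\vartheta\zeta_0+\|\zeta_0\|\dot m$ for a scalar $\vartheta$. The last coordinate of this identity gives $|\vartheta|E\le\|\zeta_0\|\|\dot m\|$. Only the component of $\dot\zeta$ orthogonal to $\zeta$ contributes to $\varpi$, so

$$
\varpi\le\frac{\|\dot\zeta-\vartheta\zeta\|}{\|\zeta\|}\le\frac{\|\zeta_0\|\|\dot m\|+\|\dot d\|+|\vartheta|\|d\|}{\|\zeta\|}\le C\Big(\|\dot m\|+\frac1h\Big).
$$

Each coordinate of $m$ lies in $[-1,1]$. Its derivative is a polynomial of degree at most $3k$ divided by $\|\zeta_0\|^3$, so its total variation is at most $2(3k+1)$. The claim follows.

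For $I=[t_1,t_2]$ we obtain $\int_I\varpi\,dt\le C(1+(t_2-t_1)/h)$. Integrating (8) and using (22) gives, for large $\Lambda$,

$$
U(t_2)-U(t_1)\le-\frac\lambda8E^2(t_2-t_1)+\frac{E^2}2. \tag{23}
$$

Eventually $U\le4E^2$. By (23), $U$ then falls below $E^2$ at some time. Every later excursion above $E^2$ starts at $E^2$, so (23) keeps it at or below $3E^2/2$. This contradicts $\limsup U=3E^2$. Hence $E<\Lambda\gamma^{-k/(2k+1)}$, and $V\le2U$ proves (a).

(b) Choose $b_+\in(\alpha,W)$ and $a>2\pi/f(b_+)$. For a small constant $c_1\le1/(1+a)$, set

$$
\omega=\gamma^{1/(2k+1)},\qquad E=c_1\omega^{-k},\qquad x_m=E(1+a\cos\omega t),\qquad r=\dot x_m+x_m .
$$

For $\gamma\ge1$, this reference has order $k$ and size $1$. Put $\theta=\omega t$, $q=e/E$ and $\psi=1+q+a\cos\theta$. Since $\gamma E^2/\omega=c_1^2$, for $q>0$ we have

$$
q'=\frac1\omega\Big\{-q+\frac{W-\hat W}{2R}\,\psi\Big\},\qquad
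\hat W'=\frac{c_1^2}{2R}\Big\{q\,\Pi(\hat W,\psi)+O(\sigma/E^2)\Big\},
$$

where $\sigma/E^2\le1/(c_1^2\omega)$.

Let $q_-=(W-b_+)/(2R)$ and $\mathcal K=[q_-,1]\times[0,b_+]$. The mean fields point strictly inward on all four sides:

- at $q=q_-$, the mean field of $q$ is at least $q_-^2>0$;
- at $q=1$, it is at most $-1+W/R<0$;
- at $\hat W=0$, the mean field of $\hat W$ is $q(1+q)>0$;
- at $\hat W=b_+$, it is at most $q\,(2-f(b_+)a/\pi)<0$, by (1) and (11).

Choose $c_1$ small and then $\gamma$ large. Lemma 2 keeps every solution that starts near the center of $\mathcal K$ inside $\mathcal K$. Thus $e(t)\ge q_-c_1\gamma^{-k/(2k+1)}$ for all $t\ge0$. ∎

**Remark 6.** The bias in part (b) persists when $\sigma=0$. It also occurs under persistent excitation: $x=E\psi$ is at least $E$ during half of every period.

## VII. Conclusion

This paper determined how far the global guarantee of projection-based dual adaptation extends beyond the inner projection ball. A fixed distance inside the outer ball, quadratic regressors give global UUB at every gain, and cubic regressors do so at high gain, with no bound on the parameter rate. Constant parameters arbitrarily close to the inner ball show that these degrees are sharp. They also attain the high-gain error order $\gamma^{-k/(2k+1)}$ when $\sigma\le1/\gamma$. A guarantee for all regressors therefore requires the inner radius in [1] to be at least $\overline W+\bar\delta_W$, and widening the layer is no substitute.

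The polynomial examples use three inputs. The least destabilizing degree for single-input plants, and boundedness in the limiting case $\rho=R$, are not determined here.
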